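\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Rem}{\operatorname{Rem}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\allowdisplaybreaks

\title{An Elementary Proof of Asymptotic Normality for Principally Stratified Estimation in Crossover Studies with a Continuous Biomarker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a crossover trial is used to learn how a treatment effect varies with a continuous post-treatment biomarker. For this problem, Luedtke and Wu gave a central limit theorem for a kernel-smoothed, cross-validated targeted estimator with a data-dependent bandwidth. Their proof uses a Vapnik--Chervonenkis bound from the theory of neural networks and a maximal inequality for empirical processes. We give a proof that uses neither. The fluctuation parameter factors out of every sample mean, and the random bandwidth is removed by integrating the variance bound for a sample mean over an interval. The class of kernels, the bandwidth rate and the conclusion are those of the original theorem, and the outcome regression may be inconsistent. The printed statement needs four repairs. We make them explicit and show by example that it is false if any one is omitted.
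\end{abstract}

\section{Introduction}\label{sec:intro}
Suppose that the benefit of a treatment depends on the biomarker response that it would provoke. Effects defined within levels of such a response are principally stratified effects \citep{FR2002}. They are hard to identify because the response is not seen in untreated subjects. \citet{Follmann2006} addressed this in vaccine trials by vaccinating event-free placebo recipients at the end of follow-up. \citet{LW}, hereafter LW, developed nonparametric targeted minimum loss-based estimators (TMLEs) for such designs. For a discrete biomarker, their limit theorem is an instance of standard theory and is stated without proof. Their main technical result, Theorem~5, concerns a continuous biomarker. It gives a normal limit for a kernel-smoothed, cross-validated TMLE whose bandwidth may depend on the whole sample. In this work, we give a simpler proof of that theorem.

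Cross-validation allows one to treat the initial estimates as fixed within each fold, but the fluctuation parameter and the bandwidth still depend on all of the data. In the tradition of \citet{ZvdL2011}, LW control an empirical process indexed by both quantities. They bound the VC dimension of the index class by Theorem~8.14 of \citet{AB1999}, localize the class, compute an envelope, apply Theorem~2.14.1 of \citet{vdVW1996}, and shrink the localization radius along a diagonal sequence.

Two observations replace these steps. First, the fluctuation multiplies the initial estimate by a scalar, which can be taken outside every sample mean. No uniformity in it is needed. Second, the summands are Lipschitz in the reciprocal bandwidth $1/h$. The derivative of the normalized sum with respect to $1/h$ is then itself a centered sum, with standard deviation $O(h^{1/2})$. The bandwidth condition of LW says that $1/h$ is deterministic up to $o_P(h^{-1/2})$, so the effect of selecting the bandwidth is $o_P(1)$. The only probabilistic tools required are Markov's inequality, the variance of an independent sum and the Lindeberg central limit theorem.

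The ingredients have precedents. Conditioning on a training sample and bounding a variance is the usual cross-fitting argument \citep[e.g.,][]{Chern2018}. \citet{MFS} handled a random bandwidth in local polynomial regression by integrating the derivative with respect to the bandwidth, for compactly supported kernels and smooth densities. Our Lemma~\ref{lem:band} is a cross-validated version of that device. \citet{BvdL2017} studied general smoothed parameters, selecting the smoothing level on a separate subsample. The Lipschitz property of the kernel is also used by LW, who attribute it to boundedness in the proof of their Lemma~A.4. Boundedness alone does not imply it. It is immediate for the usual continuous kernels, and we prove it for the whole class that LW allow. For this we use known expansions of exponential terms (\citealp{Dahn1984}; \citealp[Section~2]{KS}), and we derive the part that we need.

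\noindent\textbf{Organization of Manuscript.} Section~\ref{sec:notation} defines the data and the parameter. Section~\ref{sec:cont} states the estimator, the theorem and its conditions, and records each departure from the printed statement. Section~\ref{sec:disc} is a brief discussion.

Appendix~\ref{app:proofs} contains the entire proof. Appendix~\ref{app:examples} shows that the repairs cannot be omitted. Appendix~\ref{app:uniform} treats the uniform kernel. Numbered references to LW are to the arXiv version.

\section{Notation and Target Parameter}\label{sec:notation}
The data are independent copies $O_1,\ldots,O_n$ of $O=(W,A,S,Y,S^c)\sim P$. Here $W$ is a baseline covariate, $A$ a binary treatment and $Y$ a binary endpoint. The real-valued biomarker is recorded as $S$ in treated subjects, and as $S^c$ after crossover in untreated subjects with $Y=0$. As in LW, we assume throughout that $\delta\le P(A=1|W)\le 1-\delta$ for some $\delta>0$.

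Fix a biomarker value $s_1^\star$ and a kernel $K$, and let $K_h(x)\equiv h^{-1}K(x/h)$. Set $(a_1,a_2,a_3)\equiv(1,1,0)$ and
\[
f_{1,h}(o)\equiv K_h(s-s_1^\star),\quad f_{2,h}(o)\equiv yK_h(s-s_1^\star),\quad f_{3,h}(o)\equiv(1-y)K_h(s^c-s_1^\star).
\]
For $k=1,2,3$, define
\[
\pi_k(w)\equiv P(A=a_k|w),\quad q_{k,h}(w)\equiv\E[f_{k,h}(O)|a_k,w],\quad m_{k,h}(w)\equiv h\,\E[f_{k,h}(O)^2|a_k,w].
\]
The smoothed parameter $\boldsymbol{\Psi}_h(P)$ has components $\Psi_{k,h}(P)\equiv\E[q_{k,h}(W)]$. Under the causal assumptions A1--A3 of LW, the ratio $\Psi_{2,h}/(\Psi_{1,h}-\Psi_{3,h})$ is a smoothed relative risk in the principal stratum with biomarker value $s_1^\star$. Those assumptions play no role below.

We write $P\phi\equiv\int\phi\,dP$ and $\norm{\phi}\equiv(P\phi^2)^{1/2}$. If $\phi$ depends on the sample, the sample is held fixed in these integrals.

\section{Estimation for a Continuous Biomarker}\label{sec:cont}
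\subsection{Algorithm and Limit Theorem}
Split the sample, independently of the data, into a fixed number of folds (ten in LW). Let $v(i)$ be the fold of subject $i$. Training sample $v$ consists of the observations outside fold $v$. Given a bandwidth $\hat h_n$, which may depend on all of the data, the estimator is computed as follows for each $k$.
\begin{enumerate}
\item \textbf{Initial estimates.} From training sample $v$, obtain an estimate $\hat\pi_k^v$ of $\pi_k$ and, for each $h$, a positive estimate $\hat q_{k,h}^v$ of $q_{k,h}$.
\item \textbf{Targeting.} Let $\hat\epsilon_k$ minimize, over $\epsilon\in\mathbb{R}$, the square of
\[
\frac1n\sum_{i=1}^n\frac{\Ind_{A_i=a_k}}{\hat\pi_k^{v(i)}(W_i)}\left[f_{k,\hat h_n}(O_i)-e^{\epsilon}\hat q_{k,\hat h_n}^{v(i)}(W_i)\right].
\]
\item \textbf{Plug-in.} The $k$th component of $\hat{\boldsymbol{\psi}}_{\hat h_n}$ is $n^{-1}\sum_{i=1}^n e^{\hat\epsilon_k}\hat q_{k,\hat h_n}^{v(i)}(W_i)$.
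\end{enumerate}
The conditions in Section~\ref{sec:conds} supply a deterministic bandwidth $\bar h_n$ and limits $\bar q_k$ and $\bar\epsilon_k$. Let $\mathbf{g}_n$ have components
\[
g_{k,n}(o)\equiv\frac{\Ind_{a=a_k}}{\pi_k(w)}\left[f_{k,\bar h_n}(o)-e^{\bar\epsilon_k}\bar q_k(w)\right]+e^{\bar\epsilon_k}\bar q_k(w),
\]
and let $\Sigma_n$ be the covariance matrix of $\bar h_n^{1/2}\mathbf{g}_n(O)$.

\begin{theorem}[Theorem 5 of LW]\label{thm:main}
Suppose that \ref{it:lim} through \ref{it:cov} and \ref{it:lip} hold. If $K$ takes negative values, suppose also that \ref{it:mom} holds. Then
\begin{equation}\label{eq:clt}
(n\hat h_n)^{1/2}\Sigma_n^{-1/2}\left[\hat{\boldsymbol{\psi}}_{\hat h_n}-\boldsymbol{\Psi}_{\hat h_n}(P)\right]\overset{d}{\longrightarrow}N(\mathbf{0},\mathrm{Id}).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:proofs}. We do not assume that the biomarker densities are bounded or smooth, that $\bar h_n\to0$, or that $\bar q_k$ is correct.

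\subsection{Conditions for the Limit Theorem}\label{sec:conds}
We keep the labels of LW. Each condition is imposed for $k=1,2,3$.
\begin{enumerate}[label=(A\arabic*),ref=A\arabic*,start=4,leftmargin=*]
\item\label{it:lim} $\max_v\norm{\hat\pi_k^v-\pi_k}=o_P(1)$, and $\max_v\norm{\hat q_{k,\hat h_n}^v-\bar q_k}=o_P(1)$ for a fixed function $\bar q_k$.
\item\label{it:band} $\hat h_n/\bar h_n=1+o_P(\bar h_n^{1/2})$ for a bounded deterministic sequence $\bar h_n>0$ with $n\bar h_n\to\infty$.
\item\label{it:rem} At least one of the following is $o_P\{(n\hat h_n)^{-1/2}\}$:
\[
\text{(i) }\max_v\norm{\hat\pi_k^v-\pi_k}\,\max_v\norm{\hat q_{k,\hat h_n}^v-q_{k,\hat h_n}};\quad
\text{(ii) }\max_v\bigl\{\norm{\hat\pi_k^v-\pi_k}\,\norm{e^{\hat\epsilon_k}\hat q_{k,\hat h_n}^v-q_{k,\hat h_n}}\bigr\}.
\]
\item\label{it:kern} $K$ is bounded and continuous. It is given by a finite formula built from arithmetic operations, exponentials and indicators $x\mapsto\Ind_{x>c}$.
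\item\label{it:bdd} For constants $c,\delta>0$, with probability tending to one, $c^{-1}\le\hat q_{k,\hat h_n}^v\le c$ and $\delta\le\hat\pi_k^v\le1$ for every $v$.
\item\label{it:eps} $\hat\epsilon_k$ converges in probability to a constant $\bar\epsilon_k\in\mathbb{R}$.
\item\label{it:cov} The eigenvalues of $\Sigma_n$ are bounded away from zero for large $n$.
\end{enumerate}
The remaining two conditions are not listed in LW.
\begin{enumerate}[label=(B\arabic*),ref=B\arabic*,leftmargin=*]
\item\label{it:lip} For a constant $L$, $|\hat q_{k,h}^v-\hat q_{k,h'}^v|\le L|1/h-1/h'|$ for all $v$ and all $h,h'\in[\bar h_n/2,2\bar h_n]$.
\item\label{it:mom} $\max_v\norm{\hat\pi_k^v-\pi_k}\,\norm{m_{k,\hat h_n}}=o_P(1)$.
\end{enumerate}
The next four paragraphs describe the repairs. Each corresponds to a step that the original proof takes for granted, and each has a counterexample in Appendix~\ref{app:examples}.

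\noindent\textbf{The plug-in step.} We average each fit over its validation fold. Algorithm~2 of LW names the training sample instead. Their proof, however, uses that the estimated influence function has validation mean zero, which is a property of the version given here.

\noindent\textbf{Condition~\ref{it:lip}.} LW treat $\hat q_{k,\hat h_n}^v$ as fixed given training sample $v$. This is justified when the fit does not use $\hat h_n$, for instance when it is tuned within the training sample. That is the case $L=0$. Condition~\ref{it:lip} also admits fits that do use $\hat h_n$. By Lemma~\ref{lem:kern}, it holds for any truncated weighted average of the training values $f_{k,h}(O_j)$ with nonnegative weights that do not depend on $h$.

\noindent\textbf{Condition~\ref{it:rem}.} The printed condition places a single $\max_v$ before the product of the two initial errors. It agrees with (i) when either error has the same order in all folds, but in general it is too weak, because $\hat\epsilon_k$ is pooled across folds. The original proof invokes it in form (ii). We allow either form.

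\noindent\textbf{Condition~\ref{it:mom}.} LW infer from \ref{it:lim} that estimating $\pi_k$ does not change the leading variance. For nonnegative kernels this needs no new assumption, since we derive \ref{it:mom} from the other conditions. For signed kernels the inference can fail. Condition~\ref{it:mom} holds for every kernel if the known treatment probabilities are used. It also follows from \ref{it:lim} if the conditional biomarker densities are bounded, as LW have in mind when discussing \ref{it:bdd}, because $m_{k,h}$ is then at most a constant times $\int K^2$.

\noindent\textbf{Conditions~\ref{it:band} and \ref{it:bdd}.} We state that $\bar h_n$ is bounded so that \ref{it:band} gives $\hat h_n/\bar h_n\to1$ in probability, which LW use throughout. Given that convergence, boundedness follows from \ref{it:kern}--\ref{it:eps}, since the targeting equation \eqref{eq:score} yields $e^{\hat\epsilon_k}\le c\sup|K|/\hat h_n$. The bounds in \ref{it:bdd} are uniform in $w$, as in the original proof, and we have corrected a misprinted $o_P(1)$ to a probability tending to one.

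\section{Discussion}\label{sec:disc}
We have shown that the limit theorem of LW follows from an exact decomposition and a variance bound. The rate $o_P(\bar h_n^{1/2})$ in \ref{it:band} is what makes a crude bound sufficient: it allows us to bound the derivative of each summand by a constant, without using that few observations lie near $s_1^\star$. Condition~\ref{it:kern} enters only through boundedness and Lemma~\ref{lem:kern}. The theorem therefore also holds for every bounded, locally absolutely continuous kernel with $uK'(u)$ bounded, whether or not it has a finite formula.

The theorem concerns the smoothed parameter. Inference for its unsmoothed counterpart additionally requires a bias bound, such as Theorem~4 of LW, and an undersmoothed bandwidth.

\begin{thebibliography}{12}
\bibitem[Anthony and Bartlett(1999)]{AB1999}
M~Anthony and P~L Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

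\bibitem[Bibaut and van~der Laan(2017)]{BvdL2017}
A~F Bibaut and M~J van~der Laan. Data-adaptive smoothing for optimal-rate estimation of possibly non-regular parameters. arXiv:1706.07408, 2017.

\bibitem[Chernozhukov et~al.(2018)]{Chern2018}
V~Chernozhukov, D~Chetverikov, M~Demirer, E~Duflo, C~Hansen, W~Newey, and J~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{The Econometrics Journal}, 21(1):C1--C68, 2018.

\bibitem[Dahn(1984)]{Dahn1984}
B~I Dahn. The limit behaviour of exponential terms. \emph{Fundamenta Mathematicae}, 124(2):169--186, 1984.

\bibitem[Dickson(1913)]{Dickson1913}
L~E Dickson. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. \emph{American Journal of Mathematics}, 35(4):413--422, 1913.

\bibitem[Follmann(2006)]{Follmann2006}
D~Follmann. Augmented designs to assess immune response in vaccine trials. \emph{Biometrics}, 62(4):1161--1169, 2006.

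\bibitem[Frangakis and Rubin(2002)]{FR2002}
C~E Frangakis and D~B Rubin. Principal stratification in causal inference. \emph{Biometrics}, 58(1):21--29, 2002.

\bibitem[Kaiser and Speissegger(2017)]{KS}
T~Kaiser and P~Speissegger. Analytic continuations of log-exp-analytic germs. arXiv:1708.04496, 2017.

\bibitem[Luedtke and Wu(2020)]{LW}
A~Luedtke and J~Wu. Efficient principally stratified treatment effect estimation in crossover studies with absorbent binary endpoints. \emph{Journal de la Soci\'et\'e Fran\c{c}aise de Statistique}, 161(1):176--200, 2020. Preprint arXiv:1712.05835, 2017.

\bibitem[Martins-Filho and Saraiva(2014)]{MFS}
C~Martins-Filho and P~Saraiva. On asymptotic normality of the local polynomial regression estimator with stochastic bandwidths. arXiv:1409.0055, 2014.

\bibitem[van~der Vaart and Wellner(1996)]{vdVW1996}
A~W van~der Vaart and J~A Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

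\bibitem[Zheng and van~der Laan(2011)]{ZvdL2011}
W~Zheng and M~J van~der Laan. Cross-validated targeted minimum-loss-based estimation. In \emph{Targeted Learning}, pages 459--474. Springer, 2011.
\end{thebibliography}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section*{Appendix}
\section{Proof of the Result from the Main Text}\label{app:proofs}
We state two lemmas, deduce the theorem, and then prove the lemmas.

Write $\hat h$ and $\bar h$ for the bandwidths, and let $r\equiv(n\bar h)^{1/2}$. For a collection $\phi=(\phi^v)$ with one function per fold, define
\[
P_n\phi\equiv\frac1n\sum_{i=1}^n\phi^{v(i)}(O_i),\quad P\phi\equiv\frac1n\sum_{i=1}^nP\phi^{v(i)},\quad \G\phi\equiv r(P_n-P)\phi,\quad\norm{\phi}\equiv\max_v\norm{\phi^v}.
\]
The symbol $\lesssim$ denotes an inequality that holds up to a constant factor, with probability tending to one. Call a family $(\phi_h^v)$ \emph{admissible} if each $\phi_h^v$ is a bounded function of $o$ determined by training sample $v$ and, for a constant $C$ not depending on $n$,
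\[
|\phi_h^v-\phi_{h'}^v|\le C|1/h-1/h'|\qquad\text{for }h,h'\in[\bar h/2,2\bar h].
\]
The first lemma says that, for such a family, $\hat h$ can be treated as deterministic.

\begin{lemma}\label{lem:band}
Under \ref{it:band}, every admissible family satisfies
\[
\textnormal{(a)}\ \ \G\phi_{\hat h}=\G\phi_{\bar h}+o_P(1),\qquad\textnormal{(b)}\ \ \G\phi_{\hat h}=O_P\bigl(\bar h^{1/2}\norm{\phi_{\hat h}}\bigr)+o_P(1).
\]
\end{lemma}

The second lemma is deterministic and shows that $(f_{k,h})$ is admissible.

\begin{lemma}\label{lem:kern}
Under \ref{it:kern}, there is a constant $C$ such that $|K_h(x)-K_{h'}(x)|\le C|1/h-1/h'|$ for all $x\in\mathbb{R}$ and $h,h'>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ and drop it from the notation. When $f$, $q$, $\hat q$ or $m$ has no bandwidth subscript, it is evaluated at $\hat h$. Let
\[
H\equiv\Ind_{A=a_k}/\pi,\quad\hat H^v\equiv\Ind_{A=a_k}/\hat\pi^v,\quad\hat t\equiv e^{\hat\epsilon},\quad d_\pi\equiv\norm{\hat\pi-\pi},\quad d_q\equiv\norm{\hat q-q}.
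\]
Reset the fits for fold $v$ to constants if $\hat\pi^v$ violates \ref{it:bdd} or $\hat q_{\bar h}^v$ is unbounded. This event depends only on training sample $v$, and its probability vanishes by \ref{it:bdd} and \ref{it:lip}. We may thus assume that $\hat H\le1/\delta$ always. By Lemma~\ref{lem:kern} and \ref{it:lip}, each family to which we apply Lemma~\ref{lem:band} is then admissible. Also, $c^{-1}\le\bar q\le c$ almost everywhere, by \ref{it:lim} and \ref{it:bdd}.

In all cases,
\begin{equation}\label{eq:mom}
d_\pi\norm{m}=o_P(1).
\end{equation}
For signed $K$, this is \ref{it:mom}. For $K\ge0$, we have $0\le m\le q\sup K$, so $\norm{m}\lesssim tc+\norm{t\hat q^v-q}$ for every $v$ and $t>0$. Multiply by $\norm{\hat\pi^v-\pi}$ and apply \ref{it:lim} and \ref{it:rem}, with $t=1$ under (i) and $t=\hat t$ under (ii).

\smallskip\noindent\emph{Step 1: an exact decomposition.}
The targeting criterion has the form $(\alpha-\beta e^\epsilon)^2$, with $\beta>0$ as soon as some $A_i=a_k$. Its derivative vanishes at the minimizer $\hat\epsilon$, so, with probability tending to one,
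\begin{equation}\label{eq:score}
P_n[\hat Hf]=\hat t\,P_n[\hat H\hat q].
\end{equation}
Hence $\hat\psi=\hat tP_n\hat q=P_n[\hat Hf]+\hat tP_n[(1-\hat H)\hat q]$. Centering both means and conditioning on $W$ in the resulting integrals gives
\begin{equation}\label{eq:decomp}
r\{\hat\psi-\Psi_{\hat h}(P)\}=\G[\hat Hf]+\hat t\,\G[(1-\hat H)\hat q]+r\Rem,
\end{equation}
where $\Rem\equiv P[(1-\pi/\hat\pi)(\hat t\hat q-q)]$.

\smallskip\noindent\emph{Step 2: the two centered sums.}
By $|\hat\pi-\pi|\le1$, the Cauchy--Schwarz inequality, \eqref{eq:mom} and \ref{it:lim},
\begin{align*}
\bar h\norm{(\hat H-H)f}^2&\lesssim\max_vP[(\hat\pi^v-\pi)^2m]\le d_\pi\norm{m}=o_P(1),\\
\norm{(1-\hat H)\hat q-(1-H)\bar q}&\lesssim d_\pi+\norm{\hat q-\bar q}=o_P(1).
\end{align*}
Apply Lemma~\ref{lem:band}(b) to these two differences, and Lemma~\ref{lem:band}(a) to $Hf_h$. This gives
\[
\G[\hat Hf]=\G[Hf_{\bar h}]+o_P(1),\qquad\G[(1-\hat H)\hat q]=\G[(1-H)\bar q]+o_P(1).
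\]
The variable $\G[(1-H)\bar q]$ has bounded variance, and $\hat t\to e^{\bar\epsilon}$ in probability by \ref{it:eps}. The first two terms on the right of \eqref{eq:decomp} therefore sum to $\G g_{k,n}+o_P(1)$.

\smallskip\noindent\emph{Step 3: the remainder.}
By Cauchy--Schwarz, $|\Rem|\lesssim\max_v\{\norm{\hat\pi^v-\pi}\norm{\hat t\hat q^v-q}\}$. Under \ref{it:rem}(ii), this already gives $r\Rem=o_P(1)$. Under \ref{it:rem}(i), rewrite \eqref{eq:score} as
\[
r(\hat t-1)P_n[\hat H\hat q]=rP[(\pi/\hat\pi)(q-\hat q)]+\G[\hat Hf]-\G[\hat H\hat q].
\]
The right side is $O_P(rd_q+\norm{m}^{1/2}+1)$ by Lemma~\ref{lem:band}(b). On the left, $P_n[\hat H\hat q]\gtrsim P_n\Ind_{A=a_k}$, which tends to $P(A=a_k)>0$. Consequently,
\[
r|\Rem|\lesssim rd_\pi\bigl(d_q+|\hat t-1|\bigr)=O_P\bigl(rd_\pi d_q+d_\pi\norm{m}^{1/2}+d_\pi\bigr)=o_P(1),
\]
by \ref{it:rem}(i), \eqref{eq:mom} and \ref{it:lim}.

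\smallskip\noindent\emph{Step 4: the limit.}
Collecting the three components, $r[\hat{\boldsymbol{\psi}}_{\hat h}-\boldsymbol{\Psi}_{\hat h}(P)]=\G\mathbf{g}_n+o_P(1)$. The matrices $\Sigma_n^{-1/2}$ are bounded by \ref{it:cov}. The vector $\Sigma_n^{-1/2}\G\mathbf{g}_n$ has identity covariance and is a sum of $n$ independent centered vectors. Since $|g_{k,n}|=O(1/\bar h)$, these summands are uniformly $O\{(n\bar h)^{-1/2}\}=o(1)$. Lindeberg's condition therefore holds, and the sum converges in law to $N(\mathbf{0},\mathrm{Id})$. As $\hat h/\bar h\to1$ in probability, \eqref{eq:clt} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
Write $\G=\sum_v\G^v$, where $\G^v\zeta\equiv(\bar h/n)^{1/2}\sum_{i:v(i)=v}\{\zeta^v(O_i)-P\zeta^v\}$. If $\zeta^v$ is determined by training sample $v$, the summands are conditionally independent and centered, so
\begin{equation}\label{eq:var}
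\E\bigl[\,|\G^v\zeta|\bigm|\text{training sample }v\bigr]\le\bar h^{1/2}\norm{\zeta^v}.
\end{equation}
By \ref{it:band}, $1/\hat h-1/\bar h=o_P(\bar h^{-1/2})$. Fix $\eta>0$ with $\eta\sup_n\bar h^{1/2}\le1/2$. With probability tending to one, $1/\hat h$ lies in the interval $I$ with endpoints $1/\bar h\pm\eta\bar h^{-1/2}$. On $I$, the map $\lambda\mapsto\phi_{1/\lambda}^v(o)$ is $C$-Lipschitz, so it is the integral of its derivative $\dot\phi_\lambda^v(o)$. We set this derivative to zero where it does not exist. By Fubini's theorem and \eqref{eq:var},
\[
\E\sup_{\lambda\in I}\bigl|\G^v(\phi_{1/\lambda}-\phi_{\bar h})\bigr|\le\int_I\E|\G^v\dot\phi_\lambda|\,d\lambda\le2\eta\bar h^{-1/2}\cdot C\bar h^{1/2}=2C\eta.
\]
Since $\eta$ can be arbitrarily small, Markov's inequality gives (a). Part (b) follows from (a), from \eqref{eq:var} with $\zeta=\phi_{\bar h}$, and from $\bar h^{1/2}\norm{\phi_{\hat h}-\phi_{\bar h}}\lesssim\bar h^{1/2}|1/\hat h-1/\bar h|=o_P(1)$.
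\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kern}]
The case $x=0$ is trivial. Otherwise, the derivative of $\lambda\mapsto\lambda K(\lambda x)$ is $K(u)+uK'(u)$ at $u=\lambda x$. As $K$ is bounded and continuous, it suffices to show that $K$ is $C^1$ outside a finite set, with $uK'(u)$ bounded. For the Gaussian kernels of any order and for the Epanechnikov kernel, this is clear by inspection. The rest of the proof treats a general formula.

By compactness of $[-\infty,\infty]$, it is enough to show that each of the functions
\begin{equation}\label{eq:germs}
F(z)=K(\pm z),\qquad F(z)=K(u_0\pm1/z)\quad(u_0\in\mathbb{R})
\end{equation}
is $C^1$ for large $z$, with $F'(z)=O(z^{-2})$. We work with germs: functions are identified if they agree for large $z$, and inequalities are meant for large $z$. Let $\mathcal{E}$ consist of the germs built from $z$ and constants by arithmetic operations and exponentials. These germs are smooth, and $\mathcal{E}$ is closed under differentiation.

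\smallskip\noindent\emph{Claim. Every nonzero member of $\mathcal{E}$ is asymptotic to $b\mu$, where $b\ne0$ is a constant and $\mu$ is a positive germ with $\mu=1$, $\mu\ge z$ or $\mu\le1/z$.}

\smallskip
Granting the claim, members of $\mathcal{E}$ have eventually constant sign. Working outward through the formula for $K$, each indicator is therefore eventually constant, and each $F$ in \eqref{eq:germs} lies in $\mathcal{E}$. If $zF'\sim b\mu$ with $\mu\ge1$, then $|F|$ grows at least logarithmically, although $K$ is bounded. Hence $zF'=O(1/z)$, as required.

To prove the claim, call a multiplicative group $\mathcal{S}$ of positive germs a \emph{scale} if each $\mu\ne1$ in $\mathcal{S}$ satisfies $\mu\ge z$ or $\mu\le1/z$. A scale is totally ordered. Let $\mathcal{R}(\mathcal{S})$ consist of the germs
\[
\mu_0\,\Phi(\mu_1,\ldots,\mu_p),\qquad\mu_0,\ldots,\mu_p\in\mathcal{S},\quad\mu_1,\ldots,\mu_p<1,
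\]
where $\Phi$ is a real power series that converges absolutely near zero. This set is closed under products. It is closed under sums, as one sees by factoring out the larger $\mu_0$.

Every nonzero member has a representation with $\Phi(0)\ne0$. To see this, recall that any subset of $\mathbb{N}^p$ has finitely many coordinatewise minimal elements \citep{Dickson1913}. The monomial $\boldsymbol{\mu}^\alpha\equiv\prod_{j=1}^p\mu_j^{\alpha_j}\in\mathcal{S}$ is strictly decreasing in each $\alpha_j$. Thus each monomial arises from finitely many $\alpha$, and each nonempty set of monomials has a largest element. Collect equal monomials in $\Phi(\boldsymbol{\mu})$, and let $\nu$ be the largest one whose total coefficient $b$ is nonzero. Let $M$ be the finite set of minimal elements of $\{\alpha:\boldsymbol{\mu}^\alpha<\nu\}$. Assigning each such $\alpha$ to one $\beta\in M$ with $\beta\le\alpha$ gives convergent series $\Phi_\beta$ such that
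\[
\Phi(\boldsymbol{\mu})=\nu\Bigl\{b+\sum_{\beta\in M}(\boldsymbol{\mu}^\beta/\nu)\,\Phi_\beta(\boldsymbol{\mu})\Bigr\}.
\]
This has the desired form, with the $\boldsymbol{\mu}^\beta/\nu<1$ as additional arguments.

It follows that $\mathcal{R}(\mathcal{S})$ is a field whose members have the property in the claim. In particular, an unbounded member has constant sign and grows at least linearly. A bounded member is a convergent series in elements of $\mathcal{S}$ smaller than one, and hence so is its exponential.

It remains to accommodate exponentials of unbounded germs. If $V$ is a real vector space of germs whose nonzero members have constant sign and grow at least linearly, then $\mathcal{S}_V\equiv\{z^\ell e^U:\ell\in\mathbb{Z},\,U\in V\}$ is a scale. Start from $V_0\equiv\{0\}$. Given such a space $V_j$ contained in $\mathcal{R}_j\equiv\mathcal{R}(\mathcal{S}_{V_j})$, extend it to a linear complement $V_{j+1}$ of the bounded germs in $\mathcal{R}_j$. Then $V_{j+1}$ is again such a space, and $V_{j+1}\subseteq\mathcal{R}_j\subseteq\mathcal{R}_{j+1}$. Each member of $\mathcal{R}_j$ is a member of $V_{j+1}$ plus a bounded member of $\mathcal{R}_j$, so its exponential lies in $\mathcal{R}_{j+1}$. Thus $\bigcup_j\mathcal{R}_j$ is a field that contains $z$ and the constants and is closed under exponentials. It therefore contains $\mathcal{E}$, which proves the claim.
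\end{proof}

\section{Why the Repairs Are Needed}\label{app:examples}
Each example modifies the following model. Let $W$ be uniform on $(0,1)$, let $A$ and $Y$ be fair coin flips, and let $X$ be standard normal, all independent. Set $S=AX$, $S^c=(1-A)(1-Y)X$ and $s_1^\star=0$. Use the Gaussian kernel, ten equal folds and $\hat h=\bar h=n^{-1/5}$, so that $r=n^{2/5}$. Each $q_k\equiv q_{k,\bar h}$ is constant in $w$ and has a positive limit. Take $\hat\pi_k^v=1/2$ and $\hat q_{k,h}^v=q_k$. Then $\bar\epsilon_k=0$, and $\Sigma_n$ converges to a positive multiple of
\begin{equation}\label{eq:matrix}
\begin{pmatrix}2&1&0\\1&1&0\\0&0&1\end{pmatrix}.
\end{equation}
All conditions hold. In each example, one repair is dropped, the other requirements remain in force, and \eqref{eq:clt} fails because of the first component.

\noindent\textbf{Averaging over the training sample.} Add one to $\hat q_{1,h}^v$ at the covariate values in training sample $v$. Almost surely, this changes neither an $L^2(P)$ norm nor $\hat\epsilon_1$. A plug-in estimate that averages over training samples increases by $e^{\hat\epsilon_1}\to1$ and is inconsistent.

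\noindent\textbf{Dropping \ref{it:lip}.} Let $\hat h=\bar h(1+U_n/n)$, where $U_n\in[0,1]$ is a one-to-one Borel encoding of the sample. Whenever $h$ encodes a sample in this way, add one to $\hat q_{1,h}^v$ at the covariate values of that sample's untreated subjects. For each fixed $h$, the resulting function is deterministic. The addition affects neither the norms nor $\hat\epsilon_1$, but it increases $\hat\psi_1$ by $1/2+o_P(1)$.

\noindent\textbf{Imposing \ref{it:rem} fold by fold on the initial fits.} Let $\rho=n^{-1/10}$. In five folds, take $\hat q_{1,h}^v=(1+\rho)q_1$. In the other five, estimate $P(A=1|w)$ by $1/\{2(1+\rho)\}$. Every within-fold product of initial errors is zero. Nevertheless, \eqref{eq:score} gives
\[
\hat\psi_1-q_1=q_1\frac{(1+\rho/2)^2}{1+\rho}-q_1+O_P(1/r)=\frac{q_1\rho^2}{4(1+\rho)}+O_P(1/r),
\]
and $r\rho^2\to\infty$.

\noindent\textbf{Dropping \ref{it:mom} for a signed kernel.} For $u\ge0$, let $\kappa(u)\equiv u(3-u)e^{-u}$, $K(u)\equiv2\kappa(u)$ and $K(-u)\equiv-\kappa(u)$. This kernel satisfies \ref{it:kern}, with $\int K(u)\,du=1$ and $\int uK(u)\,du=0$. Let $Z$ be independent of the other variables, with $|Z|$ uniform on $[1,2]$ and an independent sign that is positive with probability $1/3$. Then $\E K(uZ)=0$ for every $u>0$.

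Replace $X$ by $WZ$ according to an independent fair coin. Each $q_k$ is still constant, with a positive limit. The marginal density of $X$ is bounded and has positive one-sided limits at zero, so $\Sigma_n$ still tends to a positive multiple of \eqref{eq:matrix}. Keep $\hat q_{k,h}^v=q_k$, and estimate $P(A=1|w)$ by $1/4$ for $w<\bar h$ and by $1/2$ otherwise. By \eqref{eq:score}, $\hat t-1=O_P(1/r)$ for each $k$, so \ref{it:lim}--\ref{it:cov} and \ref{it:lip} hold.

For $k=1$, we have $r\Rem=O_P(\bar h)$, and \eqref{eq:decomp} reduces to $r(\hat\psi_1-q_1)=\G[\hat Hf]+o_P(1)$. This is asymptotically normal, but its limiting variance exceeds $\lim(\Sigma_n)_{11}$ by
\[
\lim\bar hP[(\hat H^2-H^2)f^2]=\lim6\bar h^{-1}\E[K(X/\bar h)^2\Ind_{W<\bar h}]=3\int_0^1\E[K(uZ)^2]\,du>0.
\]
Here $d_\pi$ has order $\bar h^{1/2}$ and $\norm{m}$ has order $\bar h^{-1/2}$. Thus the $o_P(1)$ in \ref{it:mom} cannot even be weakened to $O_P(1)$.

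\section{The Uniform Kernel}\label{app:uniform}
LW list $K(u)=\Ind_{|u|\le1/2}$ among their examples, although it violates the continuity required in \ref{it:kern}. Theorem~\ref{thm:main} extends to this kernel when the conditional biomarker densities are bounded.

Lemma~\ref{lem:kern} was used only to obtain $\G[\hat Hf]=\G[Hf_{\bar h}]+o_P(1)$ in Step~2 and to bound $\G[\hat Hf]$ in Step~3. With bounded densities, \eqref{eq:var} gives $\G[(\hat H-H)f_{\bar h}]=o_P(1)$ and $\G[\hat Hf_{\bar h}]=O_P(1)$. It therefore suffices to show that
\begin{equation}\label{eq:unif}
(\hat h/\bar h)\,\G[\hat Hf_{\hat h}]=\G[\hat Hf_{\bar h}]+o_P(1).
\end{equation}
The functions $hf_h$ are indicators of sets that increase with $h$. Let $h_\pm\equiv(1\pm\eta)\bar h$ for $0<\eta<1/2$, and condition on training sample $v$. Symmetrize $\G^v[\hat H(hf_h-h_-f_{h_-})]$ with independent random signs, which costs a factor of two in the expected supremum. List the observations in the order in which they enter the sets. Given the data, the symmetrized process runs through partial sums of independent centered variables. Doob's $L^2$ inequality then yields
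\[
\E\sup_{h_-\le h\le h_+}\bigl|\G^v[\hat H(hf_h-h_-f_{h_-})]\bigr|\le4\delta^{-1}\bar h^{1/2}\norm{\Ind_{A=a_k}(h_+f_{h_+}-h_-f_{h_-})}=O(\bar h\eta^{1/2}).
\]
Since $\hat h\in[h_-,h_+]$ with probability tending to one and $\eta$ is arbitrary, dividing by $\bar h$ proves \eqref{eq:unif}.

\end{document}
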